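\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\yes}{\ensuremath{\checkmark}}
\newcommand{\no}{\ensuremath{-}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
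\numberwithin{equation}{section}

\title{Small Neural Networks Trained Locally by Gradient Descent\\
are Pointwise Optimal at Every Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Sarkar (2026) showed that a neural network fitted to the $k$ nearest neighbours of a query point is pointwise minimax optimal up to logarithmic factors. Their theorem requires a H\"older exponent $\alpha\le1$, and it concerns an exact minimiser over a sparse ReLU class with a Lipschitz constraint. We prove a sharper theorem for the network that gradient descent returns. A network of \emph{fixed size} with a smooth activation, such as the sigmoid, SiLU or GELU, is initialised at random. All its layers are then trained on the $k$ neighbours for $k\,\mathrm{polylog}(n)$ steps, without constraint or penalty. For covariates on an unknown $d^*$-dimensional manifold, its pointwise risk is of order $n^{-2\alpha/(2\alpha+d^*)}$ for every $\alpha>0$, with no logarithmic factor. With polylogarithmic width and a Lepski-type choice of $k$, one procedure adapts to all $\alpha\in(0,\infty)$, to the local H\"older constant and to $d^*$, at the optimal adaptive rate. For ReLU networks of polylogarithmic width the same rates hold up to $\alpha=2$. The proof follows the Taylor coefficients of the network during training, and rests on a stability bound for gradient descent that does not involve the condition number.

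\medskip
\noindent\textbf{Keywords:} Gradient descent; higher-order smoothness; $k$-nearest neighbours; local adaptivity; minimax rate optimality; neural networks.
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed observations from the regression model
\[
Y_i=f_0(X_i)+\varepsilon_i,\qquad \E(\varepsilon_i\mid X_i)=0,
\]
with covariates on an unknown $d^*$-dimensional manifold $M\subset[0,1]^d$. We wish to estimate $f_0(x)$ at a given $x\in M$. Neural networks are well understood in integrated risk \citep{SH20}, but a small integrated risk says nothing about the error at a particular point.

\citet{BS26} obtain a pointwise guarantee by fitting the network to the $k$ nearest neighbours of $x$ only. If $f_0$ is $\alpha$-H\"older with $\alpha\le1$, their Theorem~3.17 bounds the risk at $x$ by a multiple of
\begin{equation}\label{eq:source}
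(\mathcal C_n/n)^{2\alpha/(2\alpha+d^*)},
\end{equation}
where $\mathcal C_n\ge\log n$ measures the entropy of the network class. Their Theorem~4.11 gives the corresponding rate for a data-driven $k$.

These results leave three things open. First, the case $\alpha>1$ is not covered (see their Remark~3.18). Second, the factor $\mathcal C_n$ does not appear in the lower bound. Third, the estimator is a global minimiser of a non-convex criterion under sparsity, weight and Lipschitz constraints. The networks in their simulations, most of which have smooth activations, are instead trained from a random start with no constraints. This paper addresses all three points.

\subsection{Local fits and the Doppler function}\label{sec:doppler}

The running example of \citet{BS26} shows the cost of the restriction $\alpha\le1$. Take the uniform design on $[0,1]$ and
\begin{equation}\label{eq:doppler}
f_0(u)=\sqrt{u(1-u)}\,\sin\Big(\frac{2.1\pi}{u+0.05}\Big).
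\end{equation}
This function is infinitely differentiable in $(0,1)$ and vanishes to order $3/2$ at both endpoints. Yet the best rate in \eqref{eq:source} is $(\log n/n)^{2/3}$ at every point. The proof of \eqref{eq:source} approximates $f_0$ by a constant. It then passes from the neighbours to the query by the Lipschitz constraint, at a cost proportional to the radius of the neighbourhood. A better approximation theorem would not remove the second loss.

\subsubsection{The Proposed Estimator}

We keep the neighbourhoods and the least squares criterion, and drop the constraints. The network starts from independent random weights, and gradient descent is run for a total time $k\log n$. The estimate is the value of the trained network at $x$.

The idea is that a smooth network with moderate weights is very close to its Taylor polynomial on a small ball. On a ball of radius $r$, a Taylor coefficient of order $j$ enters the squared loss with weight $r^{2j}$, so one expects it to be learnt in time about $r^{-2j}$. It is statistically relevant when $r^{2j}\gtrsim1/k$. Training for a time slightly longer than $k$ should thus learn the relevant coefficients, whatever the smoothness of $f_0$. This raises two questions.
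\begin{itemize}
\item Does gradient descent behave in this way for a network of fixed size, whose loss is non-convex and whose conditioning deteriorates polynomially in $n$?
\item Can $k$ be selected without an upper bound on the smoothness and without knowledge of the geometry?
\end{itemize}
Sections~\ref{sec:rate} and~\ref{sec:adaptive} answer both affirmatively.

\subsection{Related Works}

Training a model on the neighbours of a query goes back at least to \citet{BV92}, and \citet{HS24} apply it to language models. The closest theoretical work is \citet{BS26}. We take from it the setting, and the plan of bounding the local training error first and the error at the query second.

Other pointwise results for networks are stated in the supremum norm. \citet{SHZ24} treat univariate Lipschitz regression. \citet{Im23} obtains optimal H\"older rates by adversarial training on responses supplied by a pilot estimator. \citet{DLLX26} show that ReLU least squares can have a slow uniform rate, and derive uniform rates for smoothness-constrained networks with smooth activations through interpolation inequalities. \citet{Pe26} studies ReLU least squares with a Lipschitz constraint, a local residual branch or an oscillation penalty. All of these concern exact minimisers.

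Nonparametric rates for networks trained by gradient descent are known in integrated risk, for networks whose size grows at least polynomially in $n$; see, for example, \citet{KS22} and \citet{Ko25}. The usual tool is linearisation at the initial weights \citep{JGH18,COB19}. For a network of fixed size the weights have to move by a non-vanishing amount, so the linearisation error cannot be neglected against the statistical error.

That smooth kernels behave like polynomials on small sets is known as the flat limit \citep{DF02,BU21}, and our argument is a nonlinear counterpart of it. Our bound on the length of the training path uses the desingularising functions of \L ojasiewicz and \citet{Ku98}. For exact gradient descent on a quadratic, path length bounds free of the condition number are given by \citet{GBR21}.

Among classical estimators, \citet{KG13} obtain pointwise adaptation to smoothness and dimension for $\alpha\le1$. \citet{BL07} analyse local linear regression on an unknown manifold and sketch the extension to higher degrees. Our choice of $k$ follows \citet{Le90}. Like the selectors of \citet{Sp98} and \citet{Ga07}, it examines a fit on whole sub-neighbourhoods and not only at the query.

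\subsection{Our Contributions}

\begin{table}[ht]
\centering\small
\caption{Guarantees in the closest work. The last column refers to a data-driven procedure with a pointwise rate governed by the local exponent.}
\label{tab:related}
\medskip
\begin{tabular}{lcccccc}
 & & gradient & & & rate & adapts\\
reference & network & descent & pointwise & $\alpha>1$ & in $d^*$ & locally\\
\midrule
\citet{KG13} & \no & \no & \yes & \no & \yes & \yes\\
\citet{BL07} & \no & \no & \yes & \yes & \yes & \no\\
\citet{Ko25} & \yes & \yes & \no & \yes & \no & \no\\
\citet{Im23} & \yes & \no & \yes & \yes & \no & \no\\
\citet{BS26} & \yes & \no & \yes & \no & \yes & \yes\\
\midrule
this paper & \yes & \yes & \yes & \yes & \yes & \yes\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:related} summarises the comparison. We prove the following.
\begin{enumerate}
\item Gradient descent fits a network of fixed size to a small neighbourhood with error of order $k^{-1/2}$, however the neighbours are arranged (Theorem~\ref{thm:train}).
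\item The resulting estimator has risk of the exact minimax order $n^{-2\alpha/(2\alpha+d^*)}$ for every $\alpha>0$ (Theorem~\ref{thm:minimax}). To our knowledge this is the first pointwise minimax theorem for a gradient-trained network whose size does not grow with $n$.
\item One procedure adapts to all $\alpha\in(0,\infty)$, to $d^*$ and to the local H\"older constant (Theorem~\ref{thm:adaptive}). The rate of \citet{BS26} does not adapt to this constant. The factor $\mathcal C_n$ becomes $\log\log n$ in probability, and $\log n$ in expectation, where it is unavoidable.
\item For the constrained ReLU minimiser of \citet{BS26} itself, $\mathcal C_n$ can be removed from \eqref{eq:source} whenever $\alpha<1$. A higher-order version of their constraint gives the same conclusion for every $\alpha$ (Proposition~\ref{prop:erm}).
\end{enumerate}

The results have limits. For gradient descent with the ReLU activation we need polylogarithmic width and obtain only $\alpha\le2$. Beyond one hidden layer our networks are sums of fully connected blocks. The size required in item~2 depends on $\alpha$, $d$ and the other fixed parameters. All statements are for large $n$; we have not optimised constants and report no experiments. The proofs are in the appendices.

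\section{The Localized Estimator}\label{sec:framework}

Write $\mu$ for the law of $X_1$, $\|\cdot\|$ for Euclidean and operator norms, and $B(x,r)$ for the closed ball. We assume that $|f_0|\le B$ on $M$, and that $\E(e^{s\varepsilon_1}\mid X_1)\le e^{\sigma^2s^2/2}$ for all $s\in\R$, where $B,\sigma>0$ are fixed.

\begin{assumption}[Design]\label{ass:design}
The support $M$ of $\mu$ is a finite union of sets $\gamma(U)$, where $U\subset\R^{d^*}$ is compact and convex with non-empty interior and $\gamma$ is $C^\infty$ near $U$. There are $c_0,c_1>0$ such that, for each of these sets, $\mu$ dominates $c_0$ times the image under $\gamma$ of the uniform law on $U$, and such that $\mu(B(x,r))\le c_1r^{d^*}$ for all $x\in M$ and $r>0$.
\end{assumption}

A compact smooth manifold carrying a density bounded above and below, as in \citet{BS26}, satisfies this assumption: cover it by the images of finitely many closed balls under local parametrisations. Cubes and their smooth embeddings satisfy it too. The density need not be continuous.

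A \emph{block} is a fully connected network $\phi(\vartheta;v)$, $v\in\R^d$, with $L\ge1$ hidden layers of arbitrary fixed widths, activation $\varrho$ and an affine output layer. The vector $\vartheta$ collects all its weights and biases. We train the sum of $p$ blocks, with the input centred at the query:
\[
g_\theta(u)=\sum_{j=1}^p\phi(\vartheta_j;u-x),\qquad\theta=(\vartheta_1,\ldots,\vartheta_p).
\]
For $L=1$ this is an ordinary network with one hidden layer.

\begin{assumption}[Initialisation and activation]\label{ass:net}
The initial blocks $\vartheta_1^0,\ldots,\vartheta_p^0$ are i.i.d.\ and independent of the data. Their law is fixed and has compact support $\Theta$ with non-empty interior. Under it, the output layer has mean zero and is independent of the other layers. One of the following holds.
\begin{itemize}
\item[(S)] The activation is real analytic and not a polynomial, and each of its derivatives of order at least one is bounded.
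\item[(R)] The activation is the ReLU. No hidden pre-activation vanishes at $v=0$ for $\vartheta\in\Theta$, and all of them are positive at $v=0$ for some interior point of $\Theta$.
\end{itemize}
\end{assumption}

Case (S) covers the sigmoid, tanh, softplus, SiLU and GELU, for instance with all weights uniform on $[-0.7,0.7]$ as in the simulations of \citet{BS26}. Case (R) holds, for instance, when $L=1$, the hidden biases are uniform on $[-1,-\frac12]\cup[\frac12,1]$ and the other weights are uniform on $[-1,1]$. Both assumptions are in force throughout.

Let $N_k(x)$ index the $k$ nearest neighbours of $x$, with ties broken by index, and let $R_k=R_k(x)$ be the largest of their distances to $x$. Put
\[
\langle f,g\rangle_k=\frac1k\sum_{i\in N_k(x)}f(X_i)g(X_i),\qquad\|f\|_k^2=\langle f,f\rangle_k,
\]
and use the same notation for the vectors $Y$ and $\varepsilon$. We run gradient descent on the local loss,
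\begin{equation}\label{eq:gd}
\theta^{t+1}=\theta^t-\eta\nabla\cL(\theta^t),\qquad\cL(\theta)=\tfrac12\|Y-g_\theta\|_k^2,
\end{equation}
with the convention $\varrho'(0)=0$ under (R). The step size, number of steps and number of blocks satisfy
\begin{equation}\label{eq:tuning}
\eta=(\log n)^{-6L-6},\qquad T=\Big\lceil\frac{k\log n}{\eta}\Big\rceil,\qquad
p\le\lceil\log^3n\rceil,\ \text{with equality under (R)}.
\end{equation}
Set $\hat g_k=g_{\theta^T}$. The estimator $\hat f_k(x)$ is $\hat g_k(x)$ clipped to $[-B,B]$. Given the neighbours, computing it takes $k^2\,\mathrm{polylog}(n)$ operations. The same $\theta^0$ is used for all $x$ and $k$.

We shall show that the iterates remain in a region of the form
\[
\cB(b)=\Big\{\theta:\ \max_j\|\vartheta_j-\vartheta_j^0\|\le b\Big\}.
\]
Under (S) put $\Lambda=\log^2n$. Under (R) fix $\Lambda\in(0,1]$ so small that no hidden pre-activation vanishes when $\operatorname{dist}(\vartheta,\Theta)\le\Lambda$ and $\|v\|\le\Lambda$, which is possible by compactness.

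\section{Rate Optimal Results: H\"older Smoothness of Every Order}\label{sec:rate}

Let $\cP_m$ be the space of polynomials on $\R^d$ of degree at most $m$. Coefficients always refer to the expansion in powers of $u-x$. Fix $B_1,r_0>0$; the estimator uses neither.

\begin{definition}\label{def:holder}
For $\alpha,H>0$ and $x\in M$, the class $\cH_x^\alpha(H)$ consists of the measurable $f:M\to[-B,B]$ for which there is a polynomial $P$ of degree less than $\alpha$, with coefficients bounded by $B_1$, such that
\[
|f(u)-P(u)|\le H\|u-x\|^\alpha,\qquad u\in M\cap B(x,r_0).
\]
\end{definition}

For $\alpha\le1$ and $B_1\ge B$ this is the local condition of \citet{BS26}. For larger $\alpha$, Taylor's theorem shows that these classes contain the usual H\"older balls.

Constants $c,C$ may change from line to line. They, and the meaning of ``large $n$'', may depend on $d$, the design, the block and its initial law, $B,B_1,r_0,\sigma$, and the quantities fixed in the statement at hand. They do not depend on $n,k,p,x$ or $f_0$.

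\subsection{A Basic Inequality for Inexact Gradient Descent}

Regarded as a function of the Taylor coefficients of $g_\theta$ at $x$, the loss is almost a quadratic. A gradient step in $\theta$ induces a gradient step for this quadratic, with a small relative error that does not tend to zero with $n$. The condition number of the quadratic may be arbitrarily large. The following lemma shows that the tolerable relative error depends on the dimension alone.

\begin{lemma}[Basic inequality]\label{lem:basic}
Let $A$ be a linear map from $\R^D$ to a Euclidean space, let $y$ lie in its range, and let $\eta,S>0$ with $\eta\|A\|^2\le1/4$. For $z_0,\ldots,z_N\in\R^D$ put $\rho_t=\|Az_t-y\|$ and $G_t=A^*(Az_t-y)$. Suppose that $\|z_0\|\le S/2$ and that, for every $t<N$,
\begin{equation}\label{eq:inexact}
\rho_t>4\|y\|,\qquad\|z_{t+1}-z_t+\eta G_t\|\le\frac{\eta\|G_t\|}{16D}.
\end{equation}
Then
\[
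\|z_N\|\le S,\qquad\sum_{t<N}\eta\|G_t\|\le8DS,\qquad\sum_{t<N}\eta\rho_t^2\le2S^2.
\]
\end{lemma}

The second conclusion will keep the weights in the region where the relative error is small. The third bounds the time needed to reach the noise level.

\subsection{Training Sample Error Rate}

Given $m\ge1$, put $\cP=\cP_m$ under (S) and $\cP=\cP_1$ under (R). Let $\Pi$ be the orthogonal projection, for $\langle\cdot,\cdot\rangle_k$, onto the restrictions of members of $\cP$ to the neighbours.

\begin{theorem}[Local training error]\label{thm:train}
Fix an integer $m\ge1$. There are constants $p_0,C$ such that, for large $n$ and every $p\ge p_0$ allowed by \eqref{eq:tuning}, there is an event $\cI$, determined by $\theta^0$, with
\begin{equation}\label{eq:init}
\P(\cI)\ge1-Ce^{-p/C}-1/n
\end{equation}
on which the following holds. Take any query $x$, any $1\le k\le n$, any data and any $P\in\cP$ with coefficients bounded by $B_1$. Put $\delta=\|\Pi(Y-P)\|_k$. If
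\begin{equation}\label{eq:conditions}
R_k\le n^{-1/m},\qquad\|Y\|_k\le\log n,\qquad k\delta^2\le(\log n)^{3/2},
\end{equation}
then $\theta^T\in\cB(\Lambda)$ and
\[
\|\hat g_k-P\|_k\le5\delta+C/\sqrt k.
\]
\end{theorem}

Given the initial weights, the statement is deterministic, and it puts no condition on the Gram matrix of the neighbours. The degree $m$ belongs to the analysis and is not an input of the algorithm.

If $P$ is the polynomial of Definition~\ref{def:holder} and $R_k\le r_0$, then
\begin{equation}\label{eq:delta}
\delta\le HR_k^\alpha+\|\Pi\varepsilon\|_k.
\end{equation}
The noise thus enters through a projection of bounded rank. This is why the entropy of the network class plays no role.

\subsection{From Local Training Error to Pointwise Testing Error}

On a manifold, a polynomial can be small at all the neighbours and still have large coefficients. Its value at the query is nevertheless controlled.

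\begin{lemma}[Value at the query]\label{lem:transfer}
Fix $m\ge1$ and $\epsilon\in(0,1/2)$. For large $n$ there is an event $\mathcal E$, determined by the covariates, with $\P(\mathcal E)\ge1-1/n$, on which the following hold for all $x\in M$ and $n^\epsilon\le k\le n^{1-\epsilon}$.
\begin{itemize}
\item[(i)] $R_k\le C_M(k/n)^{1/d^*}$, where $C_M$ depends only on the design.
\item[(ii)] $|Q(x)|\le C(\|Q\|_k+1/n)$ for every $Q\in\cP_m$ with coefficients bounded by $n$.
\item[(iii)] If $R_k\le n^{-1/m}$, then $|g_\theta(x)-P(x)|\le C(\|g_\theta-P\|_k+1/n)$ for every $\theta\in\cB(\Lambda)$ and every $P\in\cP_m$ with coefficients bounded by $B_1$.
\end{itemize}
\end{lemma}

Part (iii) replaces the Lipschitz argument of \citet{BS26}. It has no term proportional to $R_k$.

\subsection{Minimax lower bound and rate optimality}

Write
\[
\psi_n(\alpha,H,y)=H^{\frac{2d^*}{2\alpha+d^*}}\Big(\frac yn\Big)^{\frac{2\alpha}{2\alpha+d^*}}.
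\]
The next proposition gives the benchmarks. It is the classical two-point argument, with part (ii) due to \citet{Le90} and \citet{BL96}. We include the proof for the present design.

\begin{proposition}[Pointwise lower bounds]\label{prop:lower}
Let the errors be $N(0,\sigma^2)$ and independent of the covariates. Fix $x\in M$, $\alpha,H>0$ and $a>2\alpha/(2\alpha+d^*)$. There is $c>0$, independent of $H$, such that for large $n$ every possibly randomised estimator $\tilde f$ satisfies the following.
\begin{itemize}
\item[(i)] $\sup_{f_0\in\cH_x^\alpha(H)}\E|\tilde f-f_0(x)|^2\ge c\,\psi_n(\alpha,H,1)$.
\item[(ii)] If its risk at $f_0=0$ is at most $n^{-a}$, then this supremum is at least $c\,\psi_n(\alpha,H,\log n)$.
\end{itemize}
\end{proposition}

\begin{theorem}[Minimax rate-optimality of gradient descent]\label{thm:minimax}
Fix $H>0$, and fix any $\alpha>0$ under (S) or any $\alpha\in(0,2]$ under (R). Let $k\asymp n^{2\alpha/(2\alpha+d^*)}$. There are constants $p_0,C$ such that, for large $n$ and every $p\ge p_0$ allowed by \eqref{eq:tuning},
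\[
\sup_{x\in M}\ \sup_{f_0\in\cH_x^\alpha(H)}\E\big[|\hat f_k(x)-f_0(x)|^2\bigm|\theta^0\big]\le Cn^{-2\alpha/(2\alpha+d^*)}
\]
with probability at least $1-Ce^{-p/C}-1/n$ over $\theta^0$. For $p=\lceil\log^3n\rceil$ the same bound holds for the unconditional risk.
\end{theorem}

In particular, under (S) the number of parameters can stay fixed as $n\to\infty$. By Proposition~\ref{prop:lower}(i), no estimator has a better rate.

\subsection{Exact minimisers over ReLU classes}

The projection $\Pi$ and Lemma~\ref{lem:transfer} also sharpen the analysis of constrained least squares.

\begin{proposition}\label{prop:erm}
Fix $\alpha,H,F,K>0$, an integer $m>\alpha$ and $x\in M$. Let $\cF_n$ be a class of functions on $[0,1]^d$, bounded by $F$, with the following properties.
\begin{itemize}
\item[(a)] It has a $1/n$-net in the supremum norm of log-cardinality $n^{o(1)}$.
\item[(b)] Every polynomial of degree less than $\alpha$, with coefficients bounded by $B_1$ and value at $x$ in $[-B,B]$, is within $1/n$ of a member of $\cF_n$.
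\item[(c)] For every $g\in\cF_n$ there is $Q_g\in\cP_{m-1}$, with coefficients bounded by $K$, such that $|g(u)-Q_g(u)|\le K\|u-x\|^m+1/n$ for all $u$.
\end{itemize}
If $k\asymp n^{2\alpha/(2\alpha+d^*)}$ and $\hat g$ is a measurable minimiser of $\|Y-g\|_k$ over $\cF_n$, then for large $n$
\[
\sup_{f_0\in\cH_x^\alpha(H)}\E|\hat g(x)-f_0(x)|^2\le Cn^{-2\alpha/(2\alpha+d^*)}.
\]
\end{proposition}

The class in Theorem~3.17 of \citet{BS26} has polylogarithmic entropy, contains the constants in $[-B,B]$, and is uniformly bounded and uniformly Lipschitz. It therefore satisfies (a)--(c) with $m=1$, and their estimator is minimax without logarithms for every $\alpha<1$.

For larger $\alpha$, replace their Lipschitz constraint by (c), with $F$ and $K$ large enough. Conditions (a) and (b) can then be met, because ReLU networks with bounded weights, bounded width and depth $O(\log n)$ approximate polynomials of bounded degree and coefficients to accuracy $1/n$ \citep{Ya17,SH20}.

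\section{Locally adaptive estimation}\label{sec:adaptive}

In Theorem~\ref{thm:minimax} the choice of $k$ and the threshold $p_0$ depend on $\alpha$. We remove the second dependence by taking $p=\lceil\log^3n\rceil$ throughout this section, and the first by Lepski's method. As in \citet{BS26}, $\sigma$ is taken as known; an upper bound suffices.

\subsection{Lepski's selection rule}

Let $\cK_n=\{1,2,4,\ldots\}\cap[1,n]$. Choose a sequence $\cD_n\to\infty$ with $\cD_n=O(\log n)$, and put
\[
\tau_k=\sigma\sqrt{\cD_n/k}.
\]
Run \eqref{eq:gd} for each $k\in\cK_n$. Call $k$ \emph{admissible} if its final weights lie in $\cB(\Lambda)$ and
\begin{equation}\label{eq:rule}
\|\hat g_k-\hat g_\ell\|_\ell\le42\,\tau_\ell\qquad\text{for all }\ell\in\cK_n\text{ with }\ell\le k.
\end{equation}
Let $\hat k(x)$ be the largest admissible $k$ and put $\hat f_{\rm ad}(x)=\hat f_{\hat k(x)}(x)$. If no $k$ is admissible, put $\hat f_{\rm ad}(x)=0$.

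A rule that compared the values at $x$ would need the constant of Lemma~\ref{lem:transfer}, which depends on the geometry and on the degree. Comparing the fits on the neighbours avoids this.

\subsection{Adaptation to local smoothness and intrinsic dimension}

\begin{theorem}[Adaptive pointwise rate]\label{thm:adaptive}
Fix $0<\alpha_0\le\alpha_1<\infty$, with $\alpha_1\le2$ under (R). For large $n$ and each $x\in M$, the following holds with probability at least $1-|\cK_n|e^{-\cD_n}-4/n$. Whenever $f_0\in\cH_x^\alpha(H)$ with $\alpha\in[\alpha_0,\alpha_1]$ and $n^{-1/4}\le H\le n^{\alpha/(2d^*)}$,
\begin{equation}\label{eq:adaptive}
|\hat f_{\rm ad}(x)-f_0(x)|^2\le C\,H^{\frac{2d^*}{2\alpha+d^*}}\Big(\frac{\cD_n}{n}\Big)^{\frac{2\alpha}{2\alpha+d^*}},
\end{equation}
where $C$ does not depend on $\alpha$ or $H$. If $\cD_n\ge(2d+2)\log n$, then with probability at least $1-5/n$ this holds simultaneously for all $x\in M$, with $\alpha$ and $H$ allowed to depend on $x$.
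\end{theorem}

The procedure does not use $\alpha_0$ or $\alpha_1$. Under (S), therefore, one estimator serves every $\alpha\in(0,\infty)$.

\begin{corollary}\label{cor:adaptive}
Fix $H>0$, and $\alpha>0$ under (S) or $\alpha\in(0,2]$ under (R).
\begin{itemize}
\item[(i)] With $\cD_n=2\log\log n$, uniformly over $f_0\in\cH_x^\alpha(H)$,
\[
|\hat f_{\rm ad}(x)-f_0(x)|^2=O_\P\big(\psi_n(\alpha,H,\log\log n)\big).
\]
\item[(ii)] With $\cD_n=(2d+2)\log n$ and $n$ large,
\[
\sup_{f_0\in\cH_x^\alpha(H)}\E|\hat f_{\rm ad}(x)-f_0(x)|^2\le C\psi_n(\alpha,H,\log n).
\]
The same bound holds for $\E\sup_{x\in M}|\hat f_{\rm ad}(x)-f_0(x)|^2$ if $f_0\in\cH_x^\alpha(H)$ for every $x\in M$.
\end{itemize}
\end{corollary}

By Proposition~\ref{prop:lower}(ii), the pointwise bound in (ii) is optimal in both $n$ and $H$ among estimators that also adapt to some larger exponent.

\subsection{The Doppler example revisited}

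Apply Corollary~\ref{cor:adaptive}(ii) to \eqref{eq:doppler}. At the endpoints we may take $\alpha=3/2$, and the risk is $O((\log n/n)^{3/4})$. At each interior point the risk is $O((\log n/n)^{4/5})$ with the ReLU, and $O(n^{-1+\epsilon})$ for every $\epsilon>0$ with a smooth activation. Each of these improves on \eqref{eq:source} by a power of $n$.

\appendix

\section{Proofs for Section~\ref{sec:rate}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We use induction on $N$, so we may assume that $\|z_t\|\le S$ for all $t<N$. Fix such a $t$.

\emph{Step 1: descent.} Expanding the square and using \eqref{eq:inexact},
\[
\tfrac12\rho_t^2-\tfrac12\rho_{t+1}^2\ge\Big\{\tfrac{15}{16}-\tfrac18\big(\tfrac{17}{16}\big)^2\Big\}\eta\|G_t\|^2\ge\tfrac34\eta\|G_t\|^2.
\]
Hence $\rho_{t+1}\le\rho_t$ and
\begin{equation}\label{eq:descent}
\rho_t(\rho_t-\rho_{t+1})\ge\tfrac34\eta\|G_t\|^2.
\end{equation}

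\emph{Step 2: length of the path.} Let $s_i$ be the positive singular values of $A$; there are at most $D$ of them. The residual $Az_t-y$ lies in the span of the corresponding left singular vectors. Its component along those with $s_i<\rho_t/(4S)$ has norm at most
\[
\frac{\rho_t}{4S}\|z_t\|+\|y\|\le\frac{\rho_t}2.
\]
The remaining component therefore has norm at least $\sqrt3\rho_t/2>0$. Let $s$ be the smallest singular value with $s\ge\rho_t/(4S)$. Then $\|G_t\|\ge\frac34s\rho_t$, and \eqref{eq:descent} gives $\eta\|G_t\|\le2(\rho_t-\rho_{t+1})/s$. Define
\[
\varphi(\rho)=\sum_i\min\{\rho/s_i,\,4S\}\in[0,4DS].
\]
Each summand is non-decreasing, and the one belonging to $s$ equals $\rho/s$ on $[0,\rho_t]$. So $\eta\|G_t\|\le2\{\varphi(\rho_t)-\varphi(\rho_{t+1})\}$. Summing over $t<N$ gives $\sum_{t<N}\eta\|G_t\|\le8DS$.

\emph{Step 3: distance from the origin.} We have
\begin{equation}\label{eq:angle}
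\langle G_t,z_t\rangle=\rho_t^2+\langle Az_t-y,y\rangle\ge\tfrac34\rho_t^2,
\end{equation}
and $\eta\|G_t\|^2\le\rho_t^2/4$. Thus $\|z_t-\eta G_t\|^2\le\|z_t\|^2-\eta\rho_t^2$. Since $\|z_t\|\le S$, it follows that
\[
\|z_{t+1}\|\le\|z_t\|-\frac{\eta\rho_t^2}{2S}+\frac{\eta\|G_t\|}{16D}.
\]
Summing and using Step~2, we get $\|z_N\|+(2S)^{-1}\sum_{t<N}\eta\rho_t^2\le S/2+S/2$. This proves the other two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Put $D=\dim\cP$. Let $Q_\theta\in\cP$ be the Taylor polynomial of $g_\theta$ at $x$, of degree $m$ under (S) and degree one under (R). Its coefficient vector has the form
\[
q(\theta)=\sum_{j=1}^pq_1(\vartheta_j)\in\R^D,
\]
where $q_1(\vartheta)$ lists the Taylor coefficients of $\phi(\vartheta;\cdot)$ at $0$. The map $q_1$ does not depend on $x$.

\emph{Step 1: a polynomial surrogate for the loss.} On $\cB(\Lambda)$ all weights are $O(W)$, where $W=\log^2n$. Under (S), every derivative of $\phi$ of fixed order in $(\vartheta,v)$ is therefore bounded by a power of $\log n$ for $\|v\|\le1$. Under (R), the activation pattern is constant for $\theta\in\cB(\Lambda)$ and $\|u-x\|\le\Lambda$. On this set $g_\theta(u)$ is a polynomial in $\theta$ and equals $Q_\theta(u)$. In both cases, for $\theta\in\cB(\Lambda)$ and $\|u-x\|\le n^{-1/m}$, Taylor's theorem gives
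\begin{equation}\label{eq:flat}
\|q(\theta)\|\le(\log n)^C,\qquad
|(g_\theta-Q_\theta)(u)|+\|\nabla_\theta(g_\theta-Q_\theta)(u)\|\le(\log n)^Cn^{-1-1/m}.
\end{equation}
These bounds do not involve the data. Put $\cL_0(\theta)=\frac12\|Y-Q_\theta\|_k^2$ and $\zeta=n^{-1-1/(2m)}$. By \eqref{eq:flat} and \eqref{eq:conditions},
\begin{equation}\label{eq:surrogate}
\|g_\theta-Q_\theta\|_k\le\zeta,\qquad|\cL-\cL_0|\le\zeta,\qquad\|\nabla\cL-\nabla\cL_0\|\le\zeta\qquad\text{on }\cB(\Lambda).
\end{equation}

By induction over the layers, the pre-activations of layer $l$ and their first and second derivatives in $\vartheta$ are $O(W^l)$, $O(W^{l-1})$ and $O(W^{2l-2})$ respectively. The output corresponds to $l=L+1$, and the Hessian of $g_\theta$ in $\theta$ is block diagonal. Hence $\|\nabla\cL\|\le Cp^{3/2}W^{2L+1}$ and $\|\nabla^2\cL\|\le CpW^{3L+1}$. By \eqref{eq:tuning},
\begin{equation}\label{eq:step}
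\eta\|\nabla\cL\|=o(1),\qquad\eta\|\nabla^2\cL\|\le1\qquad\text{uniformly on }\cB(\Lambda).
\end{equation}

\emph{Step 2: the Taylor coefficients can be moved in every direction.} Write $q_1'$ for the Jacobian of $q_1$. We claim that
\begin{equation}\label{eq:nondeg}
\E\big[q_1'(\vartheta_1^0)\,q_1'(\vartheta_1^0)^\top\big]\succeq2\lambda^2I\qquad\text{for some }\lambda>0.
\end{equation}
Otherwise there is $\xi\ne0$ with $\xi^\top q_1'=0$ almost surely, and hence on all of $\Theta$ by continuity.

Under (S), the function $\xi^\top q_1$ is analytic on the whole parameter space and its gradient vanishes on an open set, so it is constant. It is zero when the output layer is zero, so it vanishes identically. Choose $t_0$ with $\varrho'(t_0)\ne0$. As $h\to0$,
\[
\frac{\varrho(t_0+hs)-\varrho(t_0)}{h\varrho'(t_0)}\longrightarrow s
\]
locally uniformly in $s$, together with all derivatives. Using one such unit in each hidden layer after the first, we see that the Taylor coefficients of $v\mapsto\varrho(w^\top v+t)$ are limits of Taylor coefficients of blocks. In multi-index notation this gives
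\[
\sum_{|a|\le m}\xi_a\,\varrho^{(|a|)}(t)\,w^a/a!=0\qquad\text{for all }w\in\R^d,\ t\in\R.
\]
No derivative of $\varrho$ vanishes identically, so $\xi=0$, a contradiction.

Under (R), on an open subset of $\Theta$ the map $q_1$ agrees with that of the block whose activation is the identity. The latter is polynomial in $\vartheta$ and takes every value in $\R^D$. The same analytic continuation gives $\xi=0$. This proves \eqref{eq:nondeg}.

\emph{Step 3: the event $\cI$.} Let $b_0=\min\{1,\Lambda\}$, which is a constant for large $n$. Let $K$ bound the norms of $q_1$ and of its first two derivatives within distance $b_0$ of $\Theta$. Fix the constants
\[
\kappa=\frac1{64D},\qquad b=\min\Big\{\frac{b_0}2,\frac{\kappa\lambda}K\Big\},\qquad\epsilon_0=\frac{b\lambda^2}{128DK}.
\]
Put $\Sigma=q'(\theta^0)q'(\theta^0)^\top$ and $\Gamma=\min\{\epsilon_0p,\,C_0\sqrt{p\log n}\}$, and define
\[
\cI=\big\{\Sigma\succeq\lambda^2pI,\ \ \|q(\theta^0)\|\le\Gamma\big\}.
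\]
Both $\Sigma$ and $q(\theta^0)$ are sums of $p$ bounded i.i.d.\ terms. Moreover $\E q(\theta^0)=0$, because a block is linear in its output layer. For $C_0$ large enough, \eqref{eq:init} follows from \eqref{eq:nondeg} and Hoeffding's inequality applied entrywise. From now on we work on $\cI$.

\emph{Step 4: new coordinates.} Let $q^*$ be the coefficient vector of $P$. With $p_0\ge B_1\sqrt D/\epsilon_0$ we have $\|q^*\|\le\Gamma$ for large $n$. Set
\[
z(\theta)=\Sigma^{-1/2}\{q(\theta)-q^*\},\qquad z_t=z(\theta^t),\qquad S=\frac{4\Gamma}{\lambda\sqrt p}.
\]
Then $\|z_0\|\le S/2$ and $S\le4\epsilon_0\sqrt p/\lambda$. Also $2S^2\le C_*^2\log n$ for a constant $C_*\ge1$.

Let $J$ be the Jacobian of $z$, and $J_j$ its columns belonging to block $j$. By construction $J(\theta^0)J(\theta^0)^\top=I$. On $\cB(b)$ we have $\|q'(\theta)-q'(\theta^0)\|\le Kb\sqrt p$, so
\begin{equation}\label{eq:jac}
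\|J(\theta)-J(\theta^0)\|\le\kappa,\qquad\|J_j(\theta)\|\le\frac K{\lambda\sqrt p}\qquad\text{on }\cB(b).
\end{equation}

Let $Az$ be the restriction to the neighbours of the polynomial with coefficients $\Sigma^{1/2}z$, in the space with norm $\|\cdot\|_k$. Since $R_k\le1$, we have $\|A\|^2\le DK^2p$, so $\eta\|A\|^2\le1/4$. The vector $y=\Pi(Y-P)$ lies in the range of $A$ and has norm $\delta$. Also $Az(\theta)=Q_\theta-P$. With $\rho_t$ and $G_t$ as in Lemma~\ref{lem:basic},
\begin{equation}\label{eq:quadratic}
\cL_0(\theta^t)=\tfrac12\rho_t^2+\tfrac12\|Y-\Pi Y\|_k^2,\qquad\nabla\cL(\theta^t)=J(\theta^t)^\top G_t+e_t.
\end{equation}
Whenever $\theta^t\in\cB(\Lambda)$, we have $\|e_t\|\le\zeta$ by \eqref{eq:surrogate}, and $e_t=0$ under (R).

\emph{Step 5: reaching the noise level.} Put $\rho_*=4\delta+C_*/\sqrt k$, and let $t_*\le\infty$ be the first time with $\rho_t\le\rho_*$. We prove by induction that, for every finite $t\le t_*$,
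\begin{equation}\label{eq:induction}
\theta^t\in\cB(b/2),\qquad\|z_t\|\le S,\qquad\text{and \eqref{eq:inexact} holds at all times before }t.
\end{equation}
This is clear for $t=0$. Suppose that it holds up to some $t<t_*$. For $s\le t$, \eqref{eq:angle} gives $\|G_s\|\ge3\rho_*^2/(4S)\ge3/(4nS)$. As $S$ and $p$ are polylogarithmic and $n\zeta=n^{-1/(2m)}$, for large $n$
\begin{equation}\label{eq:smallerr}
\|e_s\|\le\min\Big\{\frac\kappa2,\frac K{\lambda\sqrt p}\Big\}\|G_s\|,\qquad s\le t.
\end{equation}
By \eqref{eq:step}, $\theta^{t+1}\in\cB(b)$, which is convex. Let $\bar J$ be the average of $J$ over the segment from $\theta^t$ to $\theta^{t+1}$. Then
\[
z_{t+1}-z_t=-\eta\bar J\big\{J(\theta^t)^\top G_t+e_t\big\}.
\]
By \eqref{eq:jac}, $\|\bar JJ(\theta^t)^\top-I\|\le3\kappa$ and $\|\bar J\|\le2$. Hence $\|z_{t+1}-z_t+\eta G_t\|\le4\kappa\eta\|G_t\|$, which is \eqref{eq:inexact} at time $t$.

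Lemma~\ref{lem:basic} now gives $\|z_{t+1}\|\le S$ and $\sum_{s\le t}\eta\|G_s\|\le8DS$. By \eqref{eq:jac} and \eqref{eq:smallerr}, every block satisfies
\[
\|\vartheta_j^{t+1}-\vartheta_j^0\|\le\frac{2K}{\lambda\sqrt p}\cdot8DS\le\frac{64DK\epsilon_0}{\lambda^2}=\frac b2.
\]
This proves \eqref{eq:induction}. The last conclusion of Lemma~\ref{lem:basic} gives $t\eta\rho_*^2\le2S^2\le C_*^2\log n$ for all finite $t\le t_*$. Therefore $t_*\le k\log n/\eta\le T$.

\emph{Step 6: the remaining iterations.} Put $b'=\Lambda$ under (S) and $b'=b$ under (R). We prove by induction that $\theta^t\in\cB(3b'/4)$ for $t_*\le t\le T$. This holds at $t_*$ by \eqref{eq:induction}. Suppose that it holds up to some $t<T$. By \eqref{eq:step}, $\theta^{t+1}\in\cB(b')$, and each step $s\in[t_*,t]$ lowers $\cL$ by at least $\frac\eta2\|\nabla\cL(\theta^s)\|^2$. With \eqref{eq:surrogate} and \eqref{eq:quadratic}, this gives
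\begin{equation}\label{eq:late}
\rho_{t+1}^2+\sum_{s=t_*}^t\eta\|\nabla\cL(\theta^s)\|^2\le\rho_*^2+4\zeta.
\end{equation}
By the Cauchy--Schwarz inequality, $\eta T\le2k\log n$ and \eqref{eq:conditions},
\[
\sum_{s=t_*}^t\eta\|\nabla\cL(\theta^s)\|\le\big\{\eta T(\rho_*^2+4\zeta)\big\}^{1/2}\le C(\log n)^{5/4}.
\]
Under (S) this is $o(\Lambda)$, so $\theta^{t+1}\in\cB(3b'/4)$.

Under (R), $e_s=0$ and \eqref{eq:jac} give $\|\nabla\cL(\theta^s)\|\ge\|G_s\|/2$. The gradient of a single block thus has norm at most $2K\|\nabla\cL(\theta^s)\|/(\lambda\sqrt p)$. Since $p\ge\log^3n$, each block has moved by at most $C(\log n)^{-1/4}$ after time $t_*$. Again $\theta^{t+1}\in\cB(3b'/4)$.

Thus $\theta^T\in\cB(\Lambda)$. Moreover $\rho_T\le\rho_*+2\sqrt\zeta$, by \eqref{eq:late} if $t_*<T$ and by definition if $t_*=T$. Finally,
\[
\|\hat g_k-P\|_k\le\zeta+\|Az_T\|_k\le\zeta+\rho_T+\delta\le5\delta+C/\sqrt k.\qedhere
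\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We use two standard facts. First, the sets $\{u\in B(x,r):|Q(u)|\ge y\}$, with $x\in\R^d$, $r>0$, $Q\in\cP_m$ and $y\in\R$, are defined by a bounded number of polynomial inequalities of bounded degree. They form a class of finite VC dimension, which contains all balls. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL05} give an event $\mathcal E$ of probability at least $1-1/n$ on which every such set $E$ satisfies
\begin{equation}\label{eq:vc}
\tfrac12n\mu(E)-C\log n\le\#\{i:X_i\in E\}\le2n\mu(E)+C\log n.
\end{equation}

Second, for every $N\ge1$ there is $a_N>0$ such that each univariate polynomial $h$ of degree at most $N$ satisfies
\begin{equation}\label{eq:remez}
\mathrm{Leb}\{s\in[0,1]:|h(s)|\ge a_N|h(0)|\}\ge\tfrac12.
\end{equation}
This is a weak form of the Remez inequality. Indeed, a subset of $[0,1]$ of measure at least $1/2$ contains $N+1$ points at mutual distances at least $1/(8N)$. Lagrange interpolation bounds $|h(0)|$ by a constant times the maximum of $|h|$ over these points.

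\emph{(i)} Write $x=\gamma(t_0)$ with $t_0\in U$, as in Assumption~\ref{ass:design}. For $0<s\le1$, the set $U_s=t_0+s(U-t_0)$ lies in $U$ and has relative volume $s^{d^*}$. Also $\gamma(U_s)\subset B(x,K_1s)$, for a constant $K_1\ge1$ common to all the maps $\gamma$. Hence $\mu(B(x,r))\ge c_0(r/K_1)^{d^*}$ for $r\le1$. Together with \eqref{eq:vc} and $k\ge n^\epsilon$, this proves (i) with $C_M=K_1(4/c_0)^{1/d^*}$.

\emph{(ii)} Let $r=\{k/(4c_1n)\}^{1/d^*}$ and $s=r/K_1$. By \eqref{eq:vc}, the ball $B(x,r)$ contains fewer than $k$ covariates, so all of them are among the $k$ neighbours.

Let $\tilde\gamma$ be the Taylor polynomial of $\gamma$ at $t_0$ of degree $m'=\lceil3d^*/\epsilon\rceil$. Since $s\le Cn^{-\epsilon/d^*}$, we have $\|\gamma-\tilde\gamma\|\le Cn^{-3}$ on $U_s$. The polynomial $Q$ is $Cn$-Lipschitz on $B(x,1)$, so $|Q\circ\gamma-Q\circ\tilde\gamma|\le1/n$ on $U_s$ for large $n$.

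The polynomial $Q\circ\tilde\gamma$ has degree at most $N=mm'$ and equals $Q(x)$ at $t_0$. Apply \eqref{eq:remez} on each segment from $t_0$ to the boundary of $U_s$, and integrate in polar coordinates around $t_0$. This shows that $|Q\circ\tilde\gamma|\ge a_N|Q(x)|$ on at least a fraction $2^{-d^*}$ of $U_s$. Consequently the set
\[
E=\{u\in B(x,r):|Q(u)|\ge a_N|Q(x)|-1/n\}
\]
has $\mu(E)\ge c_0(s/2)^{d^*}\ge ck/n$. By \eqref{eq:vc} it contains at least $ck/4$ covariates, all of them neighbours. Hence $\|Q\|_k\ge\frac{\sqrt c}2\,(a_N|Q(x)|-1/n)$, which is (ii).

\emph{(iii)} By \eqref{eq:flat}, the polynomial $Q_\theta-P$ has coefficients bounded by $n$, and $\|g_\theta-Q_\theta\|_k\le1/n$. Since $Q_\theta(x)=g_\theta(x)$, the claim follows from (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\chi:\R^d\to[0,1]$ be smooth, equal to one on $B(0,1/2)$ and zero outside $B(0,1)$. Put $\Delta=H(r/2)^\alpha$ and $f(u)=\Delta\chi((u-x)/r)$. For small $r$, both $0$ and $f$ belong to $\cH_x^\alpha(H)$, the latter with $P\equiv\Delta$. Let $\P_0,\P_f$ be the corresponding laws, and $\mathcal R_0,\mathcal R_f$ the risks of $\tilde f$. If $\Delta\le\sigma$, then
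\[
V:=\E_0\Big(\frac{d\P_f}{d\P_0}\Big)^2=\Big(\int e^{f^2/\sigma^2}d\mu\Big)^n\le\exp\big(2c_1nr^{d^*}\Delta^2/\sigma^2\big).
\]
Let $E=\{|\tilde f|\ge\Delta/2\}$. The Cauchy--Schwarz and Markov inequalities give $\P_f(E)^2\le V\P_0(E)\le4V\mathcal R_0/\Delta^2$. Therefore
\[
\mathcal R_0\ge\Delta^2/(16V)\qquad\text{or}\qquad\mathcal R_f\ge\Delta^2/8.
\]
If $r$ solves $nr^{d^*}\Delta^2=y$, then $\Delta^2\asymp\psi_n(\alpha,H,y)$. Taking $y=1$ proves (i). For (ii), take $y=c'\log n$ with $2c_1c'/\sigma^2<a-2\alpha/(2\alpha+d^*)$. The first alternative then fails for large $n$.
\end{proof}

We record the noise bounds used in the remaining proofs. Condition on the covariates, fix an index set of size $k$, and let $\Pi$ have rank at most $D$. In an orthonormal basis of its range, $\sqrt k\,\Pi\varepsilon$ is a vector whose projection on each unit direction is $\sigma^2$-sub-Gaussian. Its norm is at most twice its largest projection on a $1/2$-net of the unit sphere, and there is such a net with at most $5^D$ points. Hence, for $y>0$,
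\begin{equation}\label{eq:noise}
\E\big[k\|\Pi\varepsilon\|_k^2\bigm|X\big]\le\sigma^2D,\qquad
\P\big(k\|\Pi\varepsilon\|_k^2>8\sigma^2(2D+y)\bigm|X\big)\le e^{-y}.
\end{equation}
Also, for large $n$, the event $\mathcal Y=\{\max_i|Y_i|\le\log n\}$ has probability at least $1-1/n$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Choose $\epsilon\in(0,1/2)$ with $n^\epsilon\le k\le n^{1-\epsilon}$ for large $n$, and an integer $m>\max\{\alpha,d^*/\epsilon\}$. Let $\cI$ and $\mathcal E$ be the events of Theorem~\ref{thm:train} and Lemma~\ref{lem:transfer}, and fix $\theta^0\in\cI$. The polynomial $P$ of Definition~\ref{def:holder} belongs to $\cP$; under (R) this uses $\alpha\le2$. It satisfies $P(x)=f_0(x)$.

On $\mathcal E$ we have $R_k\le\min\{r_0,n^{-1/m}\}$ and $HR_k^\alpha\le C/\sqrt k$. By \eqref{eq:delta} and \eqref{eq:noise} with $y=\log n$, conditions \eqref{eq:conditions} hold on a subset of $\mathcal E\cap\mathcal Y$ of probability at least $1-3/n$. On that subset, Theorem~\ref{thm:train} and Lemma~\ref{lem:transfer}(iii) give
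\[
|\hat f_k(x)-f_0(x)|\le|\hat g_k(x)-P(x)|\le C\big(\|\Pi\varepsilon\|_k+k^{-1/2}\big).
\]
Elsewhere the error is at most $2B$. By \eqref{eq:noise}, the conditional risk is at most $C/k+12B^2/n$, as required. If $p=\lceil\log^3n\rceil$, then $\P(\cI^c)\le2/n$, which gives the unconditional bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Let $\mathcal E$ be as in Lemma~\ref{lem:transfer}, with $\epsilon$ chosen as in the preceding proof. Its complement contributes $O(1/n)$ to the risk, so we condition on covariates in $\mathcal E$. Then $R_k\le Cn^{-1/(2\alpha+d^*)}$.

Here let $\Pi$ project onto $\cP_{m-1}$. Take $g^*\in\cF_n$ within $1/n$ of the polynomial $P$ of Definition~\ref{def:holder}, and put
\[
h=\hat g-g^*,\qquad w=\|f_0-g^*\|_k+\|\Pi\varepsilon\|_k,\qquad Z=\sup_{g\in\cF_n}|\langle\varepsilon,g-\Pi g\rangle_k|.
\]
Since $\hat g$ is a minimiser, $\|h\|_k^2\le2\langle Y-g^*,h\rangle_k\le2w\|h\|_k+4Z$. Hence $\|h\|_k^2\le4w^2+8Z$. By \eqref{eq:noise}, $\E[w^2\mid X]\le C/k$.

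Let $N$ be the cardinality of the net in (a), after discarding points farther than $1/n$ from $\cF_n$. By (c), each point $g$ of the net has $\|g-\Pi g\|_k\le KR_k^m+2/n$. The sub-Gaussian maximal inequality gives
\[
\E[Z\mid X]\le\sigma\Big(KR_k^m+\frac2n\Big)\sqrt{\frac{2\log(2N)}k}+\frac\sigma n\le\frac Ck,
\]
because $m>\alpha$ and $\log N=n^{o(1)}$. Thus $\E[\|h\|_k^2\mid X]\le C/k$. Finally, (c) and Lemma~\ref{lem:transfer}(ii), applied to $Q_{\hat g}-P$, give $|\hat g(x)-f_0(x)|\le C(\|h\|_k+R_k^m+1/n)$.
\end{proof}

\section{Proofs for Section~\ref{sec:adaptive}}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\emph{Step 1: the oracle neighbourhood.} Let $k^*$ be the largest $k\in\cK_n$ with $HC_M^\alpha(k/n)^{\alpha/d^*}\le\tau_k$. Solving this inequality gives
\begin{equation}\label{eq:kstar}
k^*\asymp n\Big(\frac{\cD_n}{nH^2}\Big)^{d^*/(2\alpha+d^*)},\qquad\tau_{k^*}^2\asymp\psi_n(\alpha,H,\cD_n).
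\end{equation}
Since $n^{1/2}\le nH^2\le n^{1+\alpha/d^*}$, there is $\epsilon\in(0,1/2)$, depending only on $\alpha_0,\alpha_1,d^*$, such that $k^*$ exists and $n^\epsilon\le k^*\le n^{1-\epsilon}$ for large $n$. Fix an integer $m>\max\{\alpha_1,d^*/\epsilon\}$. For large $n$ we have $p\ge p_0$ and $\P(\cI^c)\le2/n$.

\emph{Step 2: the good event.} Write $\Pi_\ell$ for the projection belonging to $N_\ell(x)$, and let
\[
\mathcal A_x=\big\{\|\Pi_\ell\varepsilon\|_\ell\le3\tau_\ell\ \text{for all }\ell\in\cK_n\big\}.
\]
For large $n$ we have $8(2D+\cD_n)\le9\cD_n$, so \eqref{eq:noise} gives $\P(\mathcal A_x^c)\le|\cK_n|e^{-\cD_n}$. We work on $\cI\cap\mathcal E\cap\mathcal Y\cap\mathcal A_x$. This event has the stated probability and does not depend on $\alpha$ or $H$.

\emph{Step 3: $k^*$ is admissible.} Let $P$ be as in Definition~\ref{def:holder}, and let $\ell\le k^*$ lie in $\cK_n$. By Lemma~\ref{lem:transfer}(i), $R_\ell\le R_{k^*}\le\min\{r_0,n^{-1/m}\}$ and $HR_\ell^\alpha\le\tau_{k^*}\le\tau_\ell$. By \eqref{eq:delta}, $\|\Pi_\ell(Y-P)\|_\ell\le4\tau_\ell$. As $\cD_n=O(\log n)$, conditions \eqref{eq:conditions} hold for the neighbourhood size $\ell$. By Theorem~\ref{thm:train}, the final weights of this run lie in $\cB(\Lambda)$, and
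\begin{equation}\label{eq:21}
\|\hat g_\ell-P\|_\ell\le20\tau_\ell+C/\sqrt\ell\le21\tau_\ell,
\end{equation}
where we used $\cD_n\to\infty$.

The neighbourhoods are nested, so $\ell\|h\|_\ell^2\le k^*\|h\|_{k^*}^2$ for every function $h$. Since $\ell\tau_\ell^2=k^*\tau_{k^*}^2$, the bound \eqref{eq:21} at $k^*$ implies $\|\hat g_{k^*}-P\|_\ell\le21\tau_\ell$. Together with \eqref{eq:21} at $\ell$, this shows that $k^*$ satisfies \eqref{eq:rule}. Hence $\hat k=\hat k(x)\ge k^*$.

\emph{Step 4: the selected fit.} By \eqref{eq:rule} with $\ell=k^*$ and by \eqref{eq:21}, $\|\hat g_{\hat k}-P\|_{k^*}\le63\tau_{k^*}$. The weights of $\hat g_{\hat k}$ lie in $\cB(\Lambda)$ because $\hat k$ is admissible. Lemma~\ref{lem:transfer}(iii), applied on $N_{k^*}(x)$, gives
\[
|\hat f_{\rm ad}(x)-f_0(x)|\le|\hat g_{\hat k}(x)-P(x)|\le C\tau_{k^*}.
\]
By \eqref{eq:kstar}, this is \eqref{eq:adaptive}.

\emph{Step 5: all queries at once.} Only the event $\mathcal A_x$ depends on $x$. The ordering of the covariates by distance to $x$ is determined by the signs of the $\binom n2$ affine functions $x\mapsto\|X_i-x\|^2-\|X_j-x\|^2$. An arrangement of $N$ hyperplanes in $\R^d$ has at most $\sum_{i\le d}2^i\binom Ni\le(2N+1)^d$ faces. So there are at most $n^{2d}$ orderings and at most $n^{2d+1}$ sets $N_\ell(x)$.

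The space $\cP$ does not depend on $x$, so $\Pi_\ell$ depends only on the index set. A union bound in \eqref{eq:noise}, conditionally on the covariates, shows that all the events $\mathcal A_x$ hold together with probability at least $1-n^{2d+1}e^{-\cD_n}\ge1-1/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
A fixed $H$ lies in the range of Theorem~\ref{thm:adaptive} for large $n$. In (i), the exceptional probability is $O(1/\log n)$. In (ii) it is at most $5/n$, and the squared error never exceeds $4B^2$. The exceptional event therefore contributes $O(1/n)$, which is negligible compared with $\psi_n(\alpha,H,\log n)$.
\end{proof}

\end{document}
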